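# Private Record Linkage from Any Linkage Algorithm: Near-optimal cost without fixed bins

Claude

*Autonomous unpublished manuscript*

## Abstract

In private record linkage, two parties compute the matching pairs of their databases while protecting the records that do not match. He, Machanavajjhala, Flynn and Srivastava formalized this guarantee as DPRL. They showed that it can be achieved at subquadratic cost when records are hashed into a fixed, suitably sparse system of bins, and they left data-dependent blocking open. Later solutions are also tied to particular blocking methods, join predicates or input assumptions.

We show that *every* exact linkage algorithm, for *every* matching rule, can be turned into a DPRL protocol with the same output. If the algorithm takes at most $t\ge n$ steps on the sub-instances of the actual input, the protocol has expected cost $\tilde O(t/\epsilon^2)$. The protocol is not told $t$, and one record may change the algorithm's running time arbitrarily. More precisely, the cost is $\tilde O(g^2t_g+gn)$, where $g=\tilde O(1/\epsilon)$ and $t_g$ is the expected running time on a random $1/g$ fraction of each database. A lower bound for black-box protocols matches this up to logarithmic factors. We also treat heuristics with no recall guarantee, such as sorted neighborhood. These remain truly subquadratic under DPRL, given a truly subquadratic bound on the number of matches.

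## 1 Introduction

Two organizations often need to find the individuals they have in common, even though they share no identifier and may not disclose anyone else. Without the privacy requirement, they can choose among many fast methods: filters that order tokens by frequency, metric trees, hash functions fitted to the data, and sliding windows. These methods are fast because they adapt to the input. For the same reason, their running time reveals information about it.

He et al. [12] asked for private record linkage (PRL) protocols that are correct, private and subquadratic in the database size $n$. Their privacy notion, DPRL, releases the matches exactly and gives differential privacy (DP) to every other record. Their main result is the Laplace Protocol (LP), which meets all three requirements by adding dummy records to the bins of a fixed blocking scheme. The proof depends on the fact that one record changes only a few bin counts.

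A general linkage algorithm has no such property. Replacing one record can raise its running time from $n$ to $n^2$. Secure computation can hide what the algorithm does, but the parties still see how long it runs. Noise calibrated to the worst case costs $n^2$. Stopping at a deadline makes the output depend on non-matching records, which is the kind of leak that He et al. found in earlier protocols.

This paper removes the need for fixed bins. Its contributions are as follows.

- We give the *Grid Protocol*, which turns any exact linkage algorithm into a DPRL protocol. For constant $\epsilon$, its cost exceeds the algorithm's time on sub-instances of the input by a polylogarithmic factor (Theorem 4.1). (§4.1)
- We give a second protocol for heuristics whose *output* may depend on non-matching records (Theorem 4.6). For sorted neighborhood, it keeps the non-private recall. (§4.2)
- For blocking with $L$ hash tables, the overhead drops from $\Omega(L^2n/\epsilon)$ in LP to $\tilde O(Ln/\epsilon)$, for any number of bins. For Hamming and Euclidean matching, we attain the exponent of data-dependent hashing with privacy on all inputs. (§5.1)
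- We prove that the cost of the Grid Protocol is optimal among black-box protocols, up to logarithmic factors, for running times ranging from linear to quadratic (Theorem 5.3). (§5.2)

## 2 Problem Setting & Statement

### 2.1 The Private Record Linkage Problem

Alice and Bob hold databases $D_A$ and $D_B$ of public sizes, and we write $D=(D_A,D_B)$. A matching rule $m$ defines the join $D_A\Join_m D_B=\{(a,b):m(a,b)=1\}$. Unless stated otherwise, a record occupies $O(1)$ words and $m$ takes $O(1)$ steps.

Each party pads its database with null records, which match nothing, to a common length $n\ge4$ that is a power of two. It stores the result in an array in random order. There are thus $2n$ *positions*. Throughout, $0<\epsilon\le1$ and $0<\delta\le 1/10$. The function $\log$ has base 2, and $\tilde O$ hides factors polynomial in $\log(n/\delta)$.

A *sub-instance* of $D$ is a pair of subsets $S_A\subseteq D_A$ and $S_B\subseteq D_B$. It is passed to an algorithm in sorted order, without nulls. A *$1/g$-sample* is the sub-instance formed by $n/g$ uniformly random positions of each party. A possibly randomized algorithm $\mathcal A$ is *exact* if it always returns $S_A\Join_m S_B$. We write
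$$t_g(D)=\text{the expected running time of }\mathcal A\text{ on a }1/g\text{-sample of }D .$$

We use the three desiderata of [12].

- *Correctness.* Both parties receive the same set of pairs, and all of them match. The recall is the fraction of the join that they receive.
- *Privacy.* The parties are semi-honest and computationally bounded, and the protocol satisfies Definition 2.1.
- *Efficiency.* Communication and computation are subquadratic in $n$.

**Definition 2.1 (DPRL [12, §3.2]).** Given $D_A$, two databases $D_B,D_B'$ are *neighbors* if $D_B'=D_B-b+b'$, where neither $b$ nor $b'$ matches a record of $D_A$. A protocol is $(\epsilon,\delta)$-DPRL if, for all neighbors and every efficient test $\mathcal T$,
$$\Pr[\mathcal T(\mathrm{VIEW}_A(D_A,D_B))=1]\le e^\epsilon\Pr[\mathcal T(\mathrm{VIEW}_A(D_A,D_B'))=1]+\delta,$$
and the symmetric condition holds for Bob's view.

**Problem 1.** Given an arbitrary non-private linkage algorithm, design a DPRL protocol with the same recall and nearly the same cost.

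### 2.2 Prior Work

Table 1 lists what the existing approaches cover.

| Method | Applies to | Cost adapts to the input | Runs any linkage algorithm |
|---|---|:-:|:-:|
| Secure computation padded to the worst case | any rule | ✗ | ✓ |
| LP [12] | fixed bins | ✓ | ✗ |
| Differentially oblivious joins [3, 21] | equality predicates | ✓ | ✗ |
| Grid Protocol | any rule | ✓ | ✓ (if exact) |

*Table 1: Approaches with a privacy guarantee on all inputs.*

#### 2.2.1 The Laplace Protocol

Suppose a blocking scheme has $k$ bins, compares each bin with at most $c_b$ others, and produces $C$ candidate pairs. LP is DPRL and keeps the recall of the scheme. Its expected cost is subquadratic if $C=o(n^2)$, $k=o(n^c)$ for some $c<2$, and $c_b=O(1)$ [12, §4.2].

That analysis treats the number $L$ of bins per record as a constant. With $L$ hash tables, LP adds $\Omega(L/\epsilon)$ dummies to each bin in expectation, and each real record meets the dummies of $L$ bins. LP therefore performs $\Omega(L^2n/\epsilon)$ comparisons, which is at least quadratic once $L\ge\sqrt n$.

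#### 2.2.2 Differentially Oblivious Joins

Chu et al. [3] give equi-joins with DP access patterns and instance-specific cost, together with lower bounds on padding. Wu, Dong and Hu [21] extend this approach to multi-way joins. Fixed blocking is an equi-join on bin names, so these techniques apply to it. They calibrate noise to the sensitivity of a join size, which has an explicit formula. The running time of a general algorithm has no such formula.

#### 2.2.3 Cryptographic Protocols for Specific Rules

Khurram and Kerschbaum [14] and Wei and Kerschbaum [20] design secure protocols around particular blocking methods. Recent fuzzy private set intersection protocols are very efficient for distance thresholds, under separation assumptions on one or both inputs [11, 22]. None of these protocols takes a linkage algorithm as input.

## 3 From Private Running Time to DPRL

Our protocols are RAM programs that the parties execute jointly, using the following standard result.

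**Fact 3.1 (Secure RAM computation [7, 8]).** Assume oblivious transfer, with security parameter $\kappa$. Every randomized RAM program of polynomial worst-case running time has a semi-honest two-party protocol that gives both parties its output $O$ and its number of steps $T$. Each party's view can be efficiently simulated from its own input and $(O,T)$. Communication and computation are $(n+T)\cdot\mathrm{poly}(\kappa,\log n)$.

We call $T$ the *cost*. It counts all bookkeeping as well as the comparisons. We let a program draw uniform integers and the noise below exactly. Finite precision adds only a negligible error.

Write $X\approx_{\epsilon,\delta}Y$ if $\Pr[X\in S]\le e^\epsilon\Pr[Y\in S]+\delta$ for every $S$, and likewise with $X$ and $Y$ exchanged.

**Lemma 3.2.** Suppose $(O,T)(D)\approx_{\epsilon,\delta}(O,T)(D')$ whenever the arrays $D,D'$ differ in one position, which holds a non-matching record in both. Then the protocol is $(\epsilon,\delta+\mathrm{negl}(\kappa))$-DPRL.

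*Proof.* The random orders of two neighboring databases can be coupled so that the arrays differ in one position. The other party's simulated view is a post-processing of $(O,T)$. Replacing each real view by the simulated one changes the acceptance probability of a test negligibly. ∎

Let $\mathrm{Lap}(\epsilon,\tau)$ be the distribution on $\{0,\dots,2\tau\}$ with $\Pr[\eta=i]\propto e^{-\epsilon|i-\tau|}$. It is a bounded version of the shifted noise used in [12].

**Lemma 3.3.** Suppose integer random variables $z,z'$ can be coupled so that $|z-z'|\le1$ except with probability $\beta$. For independent $\eta\sim\mathrm{Lap}(\epsilon,\tau)$, we have $z+\eta\approx_{\epsilon,\,e^{-\epsilon\tau}+\beta}z'+\eta$.

*Proof.* Adjacent points of the support have probabilities within a factor $e^\epsilon$, and each endpoint has probability at most $e^{-\epsilon\tau}$. This proves the claim for fixed $z,z'$ at distance at most 1. Now average over the coupling. ∎

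We also use a consequence of Hoeffding's comparison between sampling with and without replacement [13, Theorem 4]. Let $X$ be the sum of $j$ draws without replacement from a population in $[0,1]$ with mean $\mu$. For $\lambda\ge1$,
$$\mathbb E\,\lambda^X\le(1+(\lambda-1)\mu)^j\le e^{(\lambda-1)\mu j}.\tag{1}$$

## 4 Protocols for DPRL

### 4.1 Grid Protocol (GP)

Set
$$\tau=\Big\lceil\frac{\ln(2/\delta)}{\epsilon}\Big\rceil,\qquad R=4\log n,\qquad g=2^{\lceil\log(12R\tau)\rceil},\qquad \Lambda=\Big\lceil\log\frac{4gR^2}{\delta}\Big\rceil .$$
If $g>n$, the parties compare all pairs, in $O(n^2)\le O(gn)$ steps. From now on we assume $g\le n$, so that $\Lambda=O(\log(n/\delta))$.

**Theorem 4.1 (Main theorem).** For every matching rule $m$ and every exact algorithm $\mathcal A$, GP has the following properties.

1. It always outputs $D_A\Join_m D_B$.
2. It is $(\epsilon,\delta+\mathrm{negl}(\kappa))$-DPRL. Moreover, its cost $T$ is $(\epsilon,\delta)$-DP under the replacement of any record, matching or not.
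3. On every input $D$,
$$\mathbb E\,T=O\big(g^2\,t_g(D)\log n+gn\log(n/\delta)\big),\qquad\text{where } g=O\big(\epsilon^{-1}\log n\,\log(1/\delta)\big).$$

In particular, if $\mathcal A$ has expected time at most $t\ge n$ on every sub-instance of $D$, then $\mathbb E\,T=\tilde O(t/\epsilon^2)$.

#### 4.1.1 Algorithm Description

A *grid* consists of two independent, uniformly random partitions, one for each party. Each divides that party's positions into $g$ labelled *groups* of size $n/g$. A *cell* is a pair of groups, one from each party. Every cell is distributed as a $1/g$-sample, and every pair of records lies in exactly one cell of the grid.

GP runs $\mathcal A$ on the cells of $R$ grids and gives each group a time budget. A record whose groups keep exhausting their budgets is compared directly with the whole opposite database. The number of such records may be very sensitive to the input. GP therefore bounds it by a sum of weights, which we show to be stable, and pads its running time according to that sum.

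Define the integers $\ell_0=\tau$ and $\ell_{i+1}=\lceil(1+1/\tau)\ell_i\rceil$. Let $K$ be a sufficiently large absolute constant.

> **Algorithm 1: Grid Protocol**
>
> 1. Draw $R$ independent grids, and fix an independent random tape for each cell. Let $G_p(u)$ be the group that contains position $u$ in grid $p$. Set $\Phi\leftarrow\infty$ and $O\leftarrow\emptyset$.
> 2. For $\theta=n,2n,4n,\dots,n^2$, as long as $Rg\theta<\Phi$:
>    - **(a)** Give every group a budget of $\theta$ steps. In each grid, visit the cells in a fixed order of their labels. Run $\mathcal A$ on the cell from the start of its tape, charging each step to both of the cell's groups. Stop when $\mathcal A$ finishes or one of the two budgets is zero. Add the outputs of finished runs to $O$.
>    - **(b)** Let $x_\theta(G)\in[0,1]$ be the fraction of its budget that group $G$ spent. Compute
>    $$w_\theta(u)=\min\Big\{1,\ 2^{-R/2}\prod_{p=1}^R\big(1+x_\theta(G_p(u))\big)\Big\},\qquad W_\theta=\sum_u w_\theta(u),$$
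>    $$\Phi_\theta=Rg\theta+n\,(W_\theta+g\Lambda).$$
>    - **(c)** If $\Phi_\theta<\Phi$, set $\Phi\leftarrow\Phi_\theta$ and $U\leftarrow\{u:w_\theta(u)=1\}$.
> 3. Compare the record at each position of $U$ with all records of the other party, and add the matches to $O$. Sort $O$ by record values and remove duplicates.
> 4. Let $z=\min\{i:\ell_i\ge\Phi\}$ and draw $\eta\sim\mathrm{Lap}(\epsilon,\tau)$. Idle until step $T=K\ell_{z+\eta}$, and output $O$.

We call each value of $\theta$ a *level*. There are $\log n+1\le R$ levels. The grids and tapes determine $x_\theta$, $w_\theta$ and $\Phi_\theta$ for every level, whether or not it is executed. All of these values remain inside the secure computation.

#### 4.1.2 Correctness Analysis

We first check that the program is ready by step $T$.

**Lemma 4.2.** After Step 2, $\Phi=\min_\theta\Phi_\theta$, where the minimum is over all levels. The program does at most $K\Phi$ steps of work before it idles, and $K\Phi\le T\le e^6K\Phi$.

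*Proof.* A skipped level has $\Phi_\theta\ge Rg\theta\ge\Phi$, which proves the first claim. If level $\theta$ is executed, then $Rg\theta<\Phi_{\theta'}$ for all $\theta'<\theta$ by the loop condition. Also $Rg\theta\le\Phi_{\theta'}$ for all $\theta'\ge\theta$. Hence $Rg\theta\le\Phi$.

One level takes $O(Rg\theta)$ steps:

- The runs in a grid take at most $g\theta$ steps, which is the total budget of Alice's groups. Tapes are generated on demand and stored. Memory is cleared after a run in time proportional to the run.
- Copying the inputs of all cells takes $O(Rg^2\cdot n/g)=O(Rgn)$ steps.
- A weight is a dyadic rational of $O(R)$ words, and takes $O(R^2)\le O(Rg)$ steps to compute.

The budgets double, so Step 2 takes $O(\Phi)$ steps in total. Drawing the grids and sorting the groups takes $O(Rn\log n)\le O(\Phi)$ steps. Step 3 makes $n|U|\le\Phi$ comparisons, and then radix sorts $O(\Phi)$ pairs by the ranks of their records.

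Finally, $\ell_{i+1}\le(1+2/\tau)\ell_i$ and $\ell_{z-1}<\Phi$. Therefore
$$\Phi\le\ell_{z+\eta}\le(1+2/\tau)^{2\tau+1}\Phi\le e^6\Phi,$$
and $\ell_{z+\eta}$ can be computed in $O(\Phi)$ steps. ∎

Since $W_\theta\le2n$, we always have
$$\Phi\le\Phi_n\le Rgn+2n^2+gn\Lambda.\tag{2}$$
The worst-case running time is thus polynomial, as Fact 3.1 requires.

*Proof of Theorem 4.1(1).* Only matching pairs enter $O$. Let $(a,b)$ be a matching pair, and consider the level that defines the final set $U$. If the cell of $(a,b)$ finished in some grid, then the pair was found.

Otherwise, in every grid, the group of $a$ or the group of $b$ spent its whole budget. One of the two records then has $x_\theta=1$ in at least $R/2$ grids. Its weight is 1, so Step 3 finds the pair. ∎

#### 4.1.3 Privacy Analysis

Fix arrays $D,D'$ that differ in one position. Run the program on both with the same grids and tapes, and mark the quantities for $D'$ with primes. A change in one cell alters the budgets available to later cells, and so can spread through the grid. The next lemma shows that it does not grow as it spreads.

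**Lemma 4.3.** For every grid and every level, $\sum_G|x_\theta(G)-x'_\theta(G)|\le3$, where the sum is over the $2g$ groups of the grid.

*Proof.* Suppose a cell needs $t$ steps and its groups have remaining budgets $(y_1,y_2)$. Processing the cell subtracts $h=\min\{t,y_1,y_2\}$ from both budgets.

For fixed $t$, this map does not increase $\ell_1$ distance. To see this, take a second pair $(y_1',y_2')$ and put $\alpha_i=y_i-y_i'$. Then $h-h'$ lies in the convex hull of $\{0,\alpha_1,\alpha_2\}$. The convex function $\chi\mapsto|\alpha_1-\chi|+|\alpha_2-\chi|$ is at most $|\alpha_1|+|\alpha_2|$ at these three points. The same bound therefore holds at $\chi=h-h'$.

Let $G^*$ be the group of the changed position. Track the $\ell_1$ distance between the remaining budgets of the other $2g-1$ groups in the two executions. It starts at zero.

A cell that does not involve $G^*$ has the same $t$ in both executions, so it does not increase the distance. A cell that involves $G^*$ increases it by at most $h+h'$. Those amounts are also charged to $G^*$, so they sum to at most $2\theta$. The group $G^*$ itself contributes at most $\theta$. Dividing by $\theta$ gives the claim. ∎

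**Lemma 4.4.** With probability at least $1-\delta/2$, the values $\Phi$ and $\Phi'$ are within a factor $1+1/\tau$ of each other.

*Proof.* Fix a level $\theta$. For $0\le p\le R$, let $W^{(p)}$ be the total weight computed with $x'_\theta$ in grids $1,\dots,p$ and with $x_\theta$ in the others. Thus $W^{(0)}=W_\theta$ and $W^{(R)}=W'_\theta$.

Fix $p\ge1$. Let $v(u)\in[0,1]$ be the weight of $u$ in this hybrid when the factor for grid $p$ is omitted from the product, and let $V=\sum_uv(u)$. If the omitted factor is $1+y$, the full weight is $\min\{1,v(u)(1+y)\}$. This is at least $v(u)$, and it is $v(u)$-Lipschitz in $y$. Write $v(G)=\sum_{u\in G}v(u)$. By Lemma 4.3,
$$V\le\min\{W^{(p-1)},W^{(p)}\},\qquad |W^{(p)}-W^{(p-1)}|\le3\max_{G\text{ in grid }p}v(G).$$

The function $v$ depends only on the other grids and their tapes, so it is independent of grid $p$. Condition on $v$. Inequality (1) with $\lambda=2$ gives $\mathbb E\,2^{v(G)}\le e^{V/g}\le2^{2V/g}$. By Markov's inequality,
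$$\Pr[v(G)>2V/g+\Lambda]\le2^{-\Lambda}.$$
Take a union bound over the $2g$ groups, the $R$ values of $p$ and the at most $R$ levels. With probability at least $1-2gR^22^{-\Lambda}\ge1-\delta/2$, none of these events occurs.

In that case the numbers $Z_p=W^{(p)}+g\Lambda$ satisfy
$$|Z_p-Z_{p-1}|\le\frac{6V}{g}+3\Lambda\le\frac6g\min\{Z_{p-1},Z_p\}.$$
Hence $Z_0$ and $Z_R$ are within a factor $(1+6/g)^R\le e^{1/(2\tau)}\le1+1/\tau$. The same then holds for $\Phi_\theta=Rg\theta+nZ_0$ and $\Phi'_\theta=Rg\theta+nZ_R$ at every level. By Lemma 4.2, it holds for $\Phi$ and $\Phi'$. ∎

*Proof of Theorem 4.1(2).* On the event of Lemma 4.4, we have $\ell_{z+1}\ge(1+1/\tau)\Phi\ge\Phi'$. Thus $z'\le z+1$, and by symmetry $|z-z'|\le1$. Since $e^{-\epsilon\tau}\le\delta/2$, Lemma 3.3 gives $T\approx_{\epsilon,\delta}T'$.

If the old and new records are both non-matching, then by part (1) the output is the same fixed list on $D$ and $D'$. Lemma 3.2 completes the proof. ∎

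#### 4.1.4 Efficiency Analysis

We need a sampling property of random partitions. Call a set $Y$ of one party's groups, taken from all the grids, *sparse* if $|Y|\le2^{-22}Rg$.

**Lemma 4.5.** With probability at least $1-1/n$, the following holds for both parties and every sparse $Y$: fewer than $4g$ positions lie in $R/16$ or more groups of $Y$.

The proof is in Appendix A.1.

*Proof of Theorem 4.1(3).* Let $\Gamma$ be the total time that $\mathcal A$ would need to finish all $Rg^2$ cells. Then $\mathbb E\,\Gamma=Rg^2t_g(D)$. Let $\theta$ be the least power of two that is at least $\max\{n,\,2^{26}\Gamma/(Rg)\}$. It satisfies $Rg\theta\le Rgn+2^{27}\Gamma$. Assume the event of Lemma 4.5.

Suppose first that $\theta\le n^2$. At level $\theta$, the groups of one party spend at most $\Gamma$ steps in total. At most $16\Gamma/\theta\le2^{-22}Rg$ of them have $x_\theta>1/16$, so these groups form a sparse set. Hence all but $4g$ of that party's positions satisfy
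$$\sum_px_\theta(G_p(u))\le\frac R{16}+\frac R{16}=\frac R8 .$$
For these positions, $w_\theta(u)\le2^{-R/2}e^{R/8}\le2^{-R/4}=1/n$. It follows that $W_\theta\le8g+2$, and so
$$\Phi\le\Phi_\theta=O\big(\Gamma+gn(R+\Lambda)\big).$$
If instead $\theta>n^2$, the same bound on $\Phi$ follows from (2), because $2n^2\le Rg\theta$.

By (2), the failure event of Lemma 4.5 contributes $O(gn(R+\Lambda))$ to $\mathbb E\,\Phi$. Taking expectations and using $T=O(\Phi)$ proves the claim. ∎

**Monte Carlo algorithms.** The analysis of $T$ never uses the correctness of $\mathcal A$. Suppose that $\mathcal A$ reports only matching pairs, and that on each input it omits some pair with probability at most $\xi$. Then GP outputs the whole join except with probability $Rg^2\xi$. The cost bound is unchanged, and $\delta$ grows by at most $(1+e^\epsilon)Rg^2\xi$. An algorithm that finds each matching pair with probability at least $1/2$ on every input reaches $\xi\le\delta/(4Rg^2)$ after $O(\log(n/\delta))$ repetitions.

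### 4.2 Sample & Vote (SV)

Some data-dependent blocking methods have no recall guarantee. In sorted neighborhood, a non-matching record can push a matching pair out of the window, and repetition does not help. Here the output itself must be made private.

Let $\mathcal H$ be any randomized algorithm that returns a subset of the matching pairs. Suppose it takes at most $f(s)\ge s$ steps when each party has at most $s$ records. Let $M\ge1$ be a public integer, and set
$$h=\lceil K\ln(n/\delta)\rceil,\qquad\tau_1=\Big\lceil\frac{2\ln(4/\delta)}\epsilon\Big\rceil,\qquad R_1=40h\tau_1,\qquad g_1=2^{\lceil\log(R_1\sqrt M)\rceil}.$$
Thus $g_1=\tilde O(\sqrt M/\epsilon)$. If $g_1>n$, the parties compare all pairs, so assume $g_1\le n$. For a matching pair $e$, let $q_e(D)$ be the probability that $\mathcal H$ finds $e$ on a $1/g_1$-sample conditioned to contain $e$.

> **Algorithm 2: Sample & Vote**
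>
> 1. Draw $R_1$ independent grids with $g_1$ groups per party, and run $\mathcal H$ on every cell. Let $c_e$ be the number of grids in which the pair $e$ is found.
> 2. Let $y$ be the $(M+1)$-st largest count, or 0 if at most $M$ pairs were found. Draw $\eta\sim\mathrm{Lap}(\epsilon/2,\tau_1)$. If $\lceil y/h\rceil+\eta>2\tau_1$, *abort* by skipping Step 3.
> 3. For each $e$ with $c_e>2h\tau_1$, perform $h$ independent trials. A trial runs $\mathcal H$ on a fresh sample conditioned to contain $e$. It succeeds if $e$ is found and a fair coin shows heads. Accept $e$ if at least $h/8$ trials succeed.
> 4. Idle until a fixed worst-case time, and output the accepted pairs in sorted order.

**Theorem 4.6.** SV is $(\epsilon,\delta+\mathrm{negl}(\kappa))$-DPRL on all inputs, and its cost is $\tilde O(g_1^2f(n/g_1)/\epsilon)$. If $D$ has at most $M$ matching pairs, then with probability at least $1-\delta$, SV outputs every matching pair with $q_e(D)\ge1/2$.

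The proof is in Appendix A.2. If $f(s)=\tilde O(s^{2-\gamma})$ with $0<\gamma\le1$, the cost is
$$\tilde O\big(n^{2-\gamma}M^{\gamma/2}/\epsilon^{1+\gamma}\big).$$
For constant $\epsilon$ and $\gamma$, and for $\log(1/\delta)=n^{o(1)}$, this is $n^{2-\Omega(1)}$ whenever $M\le n^{2-\Omega(1)}$.

In sorted neighborhood with a fixed order on records, deleting other records can only bring a pair closer together. Every pair found on the full input therefore has $q_e=1$. So, on inputs with at most $M$ matches, SV achieves at least the non-private recall with probability $1-\delta$.

## 5 Analytical Evaluation

### 5.1 Efficiency and Scalability

We first apply GP in the setting of LP.

**Corollary 5.1 (Fixed blocking).** Suppose each record lies in at most $L$ bins, each bin is compared with at most $c_b$ bins, and $Lc_b\le n$. Suppose also that bin names fit in $O(1)$ words and can be listed in $\tilde O(1)$ steps each. Then there is a DPRL protocol with the recall of the blocking scheme and expected cost $\tilde O(C+Lc_bn/\epsilon)$.

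*Proof.* Let $\mathcal A$ sort Bob's records by bin, look up the at most $Lc_b$ bins relevant to each of Alice's records, and test the candidates. This algorithm is exact for the rule "the pair is a candidate and matches". A record that is non-matching under $m$ is also non-matching under this rule, so DPRL carries over to $m$. Each candidate appears in a sample with probability $1/g^2$. Hence $t_g(D)=O(C/g^2)+\tilde O(Lc_bn/g)$, and Theorem 4.1 applies. ∎

The number of bins no longer appears, and $Lc_b$ may be as large as $n^{1-\Omega(1)}$. A similar bound for fixed bins could also be derived from the methods of [3]. The next application has no fixed bins.

**Corollary 5.2 (Distance thresholds).** Let records be $d$-dimensional, and let them match when their distance is at most $r$. Fix $c>1$, and let $N_c$ be the number of pairs in $D_A\times D_B$ at distance at most $cr$. There is a protocol that is DPRL on all inputs, outputs the whole join with probability at least $1-\delta$, and has expected cost
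$$\tilde O\big(d\,n^{\rho+o(1)}(n/\epsilon+N_c)\big).$$
Here $\rho=1/(2c-1)$ for Hamming distance and $\rho=1/(2c^2-1)$ for Euclidean distance.

*Proof.* Andoni and Razenshteyn [1, Theorem 1.1 and §1.3] give a data structure on $s$ points with preprocessing time $d\,s^{1+\rho+o(1)}$ and query time $d\,s^{\rho+o(1)}$. If some point is within distance $r$ of a fixed query, the structure returns a point within distance $cr$ with constant probability.

Build a balanced binary tree over $S_A$. At each node, store $O(\log(n/\delta))$ independent structures for the points below it. For each $b\in S_B$, start at the root. Visit the children of a node only if one of its structures returns a point that is verified to be within $cr$ of $b$. Evaluate $m$ at the leaves.

A union bound over the matching pairs and their root-to-leaf paths makes the error probability at most $\delta/(8Rn^2)$. The search for $b$ visits $O(1+\nu_b\log n)$ nodes, where $\nu_b$ is the number of points of $S_A$ within $cr$ of $b$. Therefore
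$$t_g(D)=\tilde O\big(d\,n^{\rho+o(1)}(n/g+N_c/g^2)\big).$$
Apply the Monte Carlo form of Theorem 4.1 with $\delta/2$ in place of $\delta$, counting an operation on a record as $d$ steps. ∎

The protocol does not know $N_c$ and does not compute it. For comparison, data-independent locality sensitive hashing for Hamming distance has exponent at least $1/c-o(1)$ [18], so its standard worst-case tuning uses about $n^{1/c}$ tables. Take $c=2$, $N_c=O(n)$, $d=n^{o(1)}$ and constant $\epsilon$. Filling those tables takes about $n^{3/2}$ steps even without privacy, and LP on them makes about $n^2$ comparisons. Corollary 5.2 gives $\tilde O(n^{4/3+o(1)})$.

### 5.2 Optimality of the Trade-off

A *black-box protocol* learns about $m$ and $\mathcal A$ only through two kinds of calls.

- It may evaluate $m$ on a pair, at charge 1.
- It may run $\mathcal A$ on any two sets of records with a positive integer time limit. It is charged the number of steps used, and it obtains the output only if the run finishes.

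All other computation is free. Both parties see a cost $T$ that is at least the total charge, just as both see the number of secure comparisons in LP. GP is a black-box protocol.

A *profile* is a nondecreasing integer function $f$ on $\{1,\dots,2n\}$ such that $s\le f(s)\le s^2$ and $f(s)/s^2$ is nonincreasing.

**Theorem 5.3.** Let $1/n\le\epsilon\le1$ and $\delta\le\epsilon/100$, and put $\sigma=\min\{n,\lceil2\epsilon n\ln(6n^2)\rceil\}$. Suppose that a black-box protocol is $(\epsilon,\delta)$-DPRL, outputs only matching pairs, and has expected recall at least $3/4$, for every rule and every exact algorithm. Then for every profile $f$ there are a rule, an exact algorithm $\mathcal A$ and an input $D$ such that:

1. $\mathcal A$ takes at most $f(s)$ steps on every sub-instance of $D$ with at most $s$ records per party, and
2. on input $D$, the protocol has $\mathbb E\,T\ge\frac1{100}(n/\sigma)^2f(\sigma)$.

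The proof is in Appendix A.3. On any input with property 1, GP has expected cost $\tilde O(g^2f(n/g))$. Since $n/g\le\sigma$ and $g=\tilde O(n/\sigma)$, the two bounds agree up to logarithmic factors for every profile.

Three cases illustrate the bound.

- For $f(s)=s$, the optimal cost is $\tilde\Theta(n/\epsilon)$.
- For $f(s)=\min\{s^2,t\}$ with $t\ge2n$, it is $\tilde\Theta(\min\{n^2,t/\epsilon^2\})$. The factor $1/\epsilon^2$ in Theorem 4.1 is therefore necessary.
- Taking $\epsilon=1/n$ shows that a black-box protocol with full cryptographic privacy costs $\Omega(n^2/\log n)$, even when $f(s)=s$.

## 6 Related Work

Allowing DP leakage in order to speed up secure or oblivious computation has been studied for several specific tasks [2, 9, 16]. Han and Yi [10] recently built a data-adaptive nearest neighbor index in this way, using a particular private clustering method. Ratliff and Vadhan [19] make running times private by adding random delays to programs that are already timing-stable. GP creates the stability for an arbitrary linkage algorithm. Linder et al. [15] privately evaluate arbitrary black-box functions, and show that this can require $n^{\Omega(1/\epsilon)}$ queries. We avoid that cost because a join decomposes into cells, and because we only need a time bound for a computation that we design ourselves.

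Several of our ingredients come from earlier work. Running a black box on random groups, and replacing a sensitive quantity by a smooth upper bound, are ideas of Nissim, Raskhodnikova and Smith [17]. Padding to a private upper bound is used in [3, 12, 21]. The budget rule in Step 2(a) is a weighted form of the edge-addition projection of Day, Li and Lyu [4], and Lemma 4.3 is the analogue of their stability bound. Lemma 4.5 is a standard union bound for random samplers. The last step of our lower bound is the usual group privacy argument for padding, as in [3].

## 7 Conclusion

Subquadratic DPRL does not require fixed bins. Every exact linkage algorithm can be made private at a cost determined by its running time on random samples of the input. Among black-box protocols, this cost is optimal up to logarithmic factors. Heuristics without a recall guarantee can also be made private at subquadratic cost.

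The results are asymptotic, and we have not implemented the protocols. They use oblivious RAM and carry logarithmic factors and large constants, so LP is likely to remain preferable when each record falls into one of a few fixed bins. The lower bound does not rule out faster protocols that exploit a specific algorithm or that hide local work from the other party. We have not shown that the dependence on $\sqrt M$ in Theorem 4.6 is necessary.

## A Theorems & Proofs

### A.1 Lemma 4.5 (Sampling Property of Grids)

*Proof.* The claim is trivial if $4g>n$. Otherwise, fix a party, a sparse set $Y$ of group labels, and a set $S$ of $4g$ positions. Let $X$ count the pairs $(u,p)$ with $u\in S$ and $G_p(u)\in Y$.

Let $\mu_p$ be the fraction of the party's groups in grid $p$ that belong to $Y$. Then $\sum_p\mu_p\le2^{-22}R$. The contribution of grid $p$ to $X$ is a sum of $4g$ draws without replacement from a 0/1 population with mean $\mu_p$. The grids are independent, so (1) with $\lambda=2^{18}$ gives
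$$\mathbb E\,\lambda^X\le\exp(2^{18}\cdot2^{-22}R\cdot4g)=e^{Rg/4}.$$

If every position of $S$ lies in at least $R/16$ groups of $Y$, then $X\ge Rg/4$. By Markov's inequality, this has probability at most $(e\,2^{-18})^{Rg/4}\le2^{-4Rg}$.

There are two parties, at most $2^{Rg}$ sets $Y$, and at most $n^{4g}=2^{Rg}$ sets $S$. The total failure probability is at most $2\cdot2^{-2Rg}\le1/n$. ∎

### A.2 Theorem 4.6 (Properties of Sample & Vote)

*Proof.* The count $c_e$ has distribution $\mathrm{Bin}(R_1,q_e)$, and a trial for $e$ succeeds with probability $q_e/2$. For the analysis, draw the $h$ trials in advance for every matching pair.

By Chernoff bounds, each of the following statements fails for a given pair with probability $e^{-\Omega(h)}$.

- (i) If $q_e\ge1/10$, then $c_e>2h\tau_1$. Here the mean is at least $4h\tau_1$.
- (ii) If $q_e\le1/6$, then fewer than $h/8$ trials succeed. Here the mean is at most $h/12$.
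- (iii) If $q_e\ge1/2$, then at least $h/8$ trials succeed. Here the mean is at least $h/4$.

For large enough $K$, all three hold for all pairs except with probability $\beta=\delta/10$.

*Correctness.* If there are at most $M$ matches, then $y=0$ and the protocol does not abort. Statements (i) and (iii) give the claim.

*Efficiency.* Steps 1 and 2 take $\tilde O(R_1g_1^2f(n/g_1))$ steps, including the sorting needed to compute the counts. If there is no abort, then $y\le2h\tau_1$, so at most $M$ pairs are tested. A conditioned sample can be drawn and sorted in $\tilde O(n/g_1)$ steps. Step 3 therefore takes $\tilde O(Mf(n/g_1))$ steps. The bound follows because $M\le g_1^2$ and $R_1=\tilde O(1/\epsilon)$.

*Privacy.* The running time is fixed, so only the output matters. Let $D,D'$ be as in Lemma 3.2. They have the same matching pairs, and the changed position belongs to none of them. A sample conditioned to contain $e$ includes that position with probability at most $1/g_1$. Hence
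$$|q_e(D)-q_e(D')|\le1/g_1\le1/40.\tag{3}$$

Consider first the abort bit. Use the same grids and tapes for both inputs. Then $|c_e-c'_e|$ is at most the number $X_e$ of grids in which the cell of $e$ contains the changed position. The variable $X_e$ is binomial with mean at most $R_1/g_1\le1$, so $\Pr[X_e>h]\le3\cdot2^{-h}$.

Except with probability $\beta$, all counts therefore change by at most $h$. In that case $y$ changes by at most $h$, and $\lceil y/h\rceil$ changes by at most 1. By Lemma 3.3, the two abort bits are indistinguishable with parameters $(\epsilon/2,\ \delta/4+\beta)$.

Now let $E=\{e:q_e(D)\ge1/8\}$. By (3), under both inputs we have $q_e\ge1/10$ on $E$ and $q_e\le1/6$ outside $E$.

If $|E|>M$, then (i) implies $y>2h\tau_1$. Each of the two executions then aborts except with probability $\beta$, and the privacy claim follows.

Suppose $|E|\le M$. When (i) and (ii) hold, the output is a fixed function of the abort bit and the at most $hM$ trial bits of $E$. This function is the same for $D$ and $D'$. The trial bits are independent of one another and of the abort bit. Each has a success probability in $[1/20,1/2]$, which changes by at most $1/(2g_1)$. Each is therefore $(\epsilon_0,0)$-indistinguishable, with $\epsilon_0=10/g_1$.

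By advanced composition ([6]; see [5, Theorem 3.20]), the trial bits are jointly $(\epsilon_1,\delta/4)$-indistinguishable, where
$$\epsilon_1=\epsilon_0\sqrt{2hM\ln(4/\delta)}+hM\epsilon_0(e^{\epsilon_0}-1).$$
Since $g_1\ge80h\sqrt M\ln(4/\delta)/\epsilon$, each of the two terms is at most $\epsilon/4$.

Composing with the abort bit gives parameters $(\epsilon,\ \delta/2+\beta)$. The possible failure of (i) or (ii) adds $(1+e^\epsilon)\beta$ to the second parameter. The total is at most $\delta/2+5\beta=\delta$, and Lemma 3.2 applies. ∎

### A.3 Theorem 5.3 (Lower Bound for Black-Box Protocols)

*Proof.* Let both record domains be $[2n]=\{1,\dots,2n\}$. The *size* of a call $(S_A,S_B)$ is $s=\max\{|S_A|,|S_B|,1\}$. Call a set *large* if it contains more than $\sigma$ elements of $[n]$. Since the protocol has only black-box access, an exact algorithm is specified by its running times. We use two kinds.

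- $\mathcal A_*$ takes $s^2$ steps if $S_A$ or $S_B$ is large, and $f(s)$ steps otherwise.
- For $J\subseteq[n]$, the algorithm $\mathcal A_J$ takes $s^2$ steps if one of $S_A,S_B$ is large and also meets $J$. It takes $f(s)$ steps otherwise.

Let $D^*=([n],[n])$ and $Q=n^2f(\sigma)/(4\sigma^2)$, so that $Q\le n^2/4$. The *reference execution* runs the protocol on $D^*$ with $\mathcal A_*$ and the empty rule, under which nothing matches.

*Step 1: the reference execution is expensive.* Say that a pair in $[n]^2$ is *covered* if it is evaluated directly or lies in a finished run. Every call covers at most $\sigma^2/f(\sigma)$ pairs per unit of charge. For evaluations and for runs with a large set, the rate is at most $1\le\sigma^2/f(\sigma)$. Any other finished run covers at most $s_0^2$ pairs at charge at least $f(s_0)$, where $s_0=\min\{s,\sigma\}$, and $s_0^2/f(s_0)\le\sigma^2/f(\sigma)$.

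Let $F$ be the event that the total charge is at most $Q$. On $F$, at most $n^2/4$ pairs are covered.

Now choose $e\in[n]^2$ uniformly, and change the rule so that only $e$ matches. Keep the running times and the protocol's coins. If the reference execution does not cover $e$, then the new execution is identical to it and outputs nothing. The expected recall is therefore at most $1-\frac34\Pr[F]$. It follows that $\Pr[F]\le1/3$.

*Step 2: a small hidden set has the same effect.* Let $j=\lfloor1/\epsilon\rfloor$, so that $1/(2\epsilon)\le j\le n$. Choose a uniformly random $J\subseteq[n]$ of size $j$.

If $\sigma=n$, no set is large and $\mathcal A_J=\mathcal A_*$. Otherwise, a fixed large set misses $J$ with probability at most
$$(1-\sigma/n)^j\le e^{-j\sigma/n}\le\frac1{6n^2}.$$

Every call has charge at least 1, so the first $\lfloor Q\rfloor+1\le n^2$ calls determine whether $F$ occurs. The reference execution is independent of $J$. With probability at least $5/6$, the algorithms $\mathcal A_J$ and $\mathcal A_*$ therefore agree on all of these calls. Hence there is a fixed $J$ for which, with the empty rule, the algorithm $\mathcal A_J$ and the input $D^*$,
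$$\Pr[T>Q]\ge\frac23-\frac16=\frac12 .$$

*Step 3: privacy transfers the cost to an easy input.* Obtain $D$ from $D^*$ by replacing the records of $J$ with $n+1,\dots,n+j$ in both databases. No sub-instance of $D$ meets $J$, so $\mathcal A_J$ has property 1.

The input $D$ is reached by $2j$ replacements of non-matching records. Both parties can test whether $T>Q$, so DPRL applies to this event at each replacement. If the event has probability $\pi$ before a replacement, it has probability at least $e^{-\epsilon}\pi-\delta$ afterwards. On input $D$, therefore,
$$\Pr[T>Q]\ge\frac{e^{-2j\epsilon}}2-2j\delta\ge\frac{e^{-2}}2-\frac1{50}\ge\frac1{25}.$$
Thus $\mathbb E\,T\ge Q/25=\frac1{100}(n/\sigma)^2f(\sigma)$. ∎
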